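\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\sigst}{\Sigma_{\mathrm{st}}}
\newcommand{\sigt}{\Sigma_{\mathrm{t}}}
\newcommand{\Const}{\mathrm{Const}}
\newcommand{\Nulls}{\mathrm{Nulls}}
\newcommand{\certain}{\mathrm{certain}}
\newcommand{\xrc}{\textup{XR-certain}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\Fail}{\mathrm{Fail}}
\newcommand{\kept}{\mathrm{kept}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\GLAVclass}{\textup{\textsc{glav+(waglav,\,egd)}}}
\newcommand{\GAVclass}{\textup{\textsc{gav+(gav,\,egd)}}}
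\newcommand{\SOclass}{\textup{\textsc{sotgd+(sotgd,\,egd)}}}

\title{Exchange-Repairs as Stable Models:\\
A Short Proof for Weakly Acyclic Schema Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When target constraints leave a source instance without solutions, the exchange-repair semantics answers queries over the maximal subinstances that do have solutions. Ten Cate, Halpert, and Kolaitis showed that, for schema mappings given by source-to-target tgds, a weakly acyclic set of target tgds, and target egds, the resulting XR-certain answers of a conjunctive query can be obtained by evaluating a union of conjunctive queries over the stable models of a disjunctive logic program.

We give a short, self-contained proof of this theorem and of its extension to weakly acyclic second-order tgds with egds. It rests on two observations. First, the ordinary equality axioms remain complete for such mappings when they are cut off at a fixed term depth. Second, source repairs are the solutions of a fixed-point equation that takes one rule with negation per source relation to express. The proof needs no singularization, no theory of chase termination or universal solutions, and no circumscription. The program obtained has no disjunction, depends only on the schema mapping, and has exactly one stable model for each source repair.
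\end{abstract}

\section{Introduction and Summary of Contributions}

In data exchange, a schema mapping describes how a database over a source schema is to be restructured as a database over a target schema~\cite{FKMP}. A target database that meets the description is called a solution, and queries are answered by keeping the tuples that every solution returns. This convention is uninformative when there is no solution. Consider, for instance, the mapping
\[
\begin{array}{ll}
\mathtt{Works}(p,d)\to\mathtt{Emp}(p,d), &
\mathtt{Emp}(p,d)\to\exists b\,\mathtt{Boss}(d,b),\\[2pt]
\mathtt{Boss}(d,b)\to\mathtt{Emp}(b,d), &
\mathtt{Emp}(p,d)\wedge\mathtt{Emp}(p,d')\to d=d'.
\end{array}
\]
The source instance $\{\mathtt{Works}(\mathrm{ann},\mathrm{sales}),\mathtt{Works}(\mathrm{ann},\mathrm{lab})\}$ has no solution, although each of its two facts has one when taken alone. Ten Cate, Halpert, and Kolaitis~\cite{CHK} call the maximal subinstances with a solution \emph{source repairs}, and call an answer \emph{XR-certain} if it is certain for each of them. Here it is XR-certain that ann works in a department that has a boss, but no particular department is XR-certain.

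The main theorem of~\cite{CHK} says that, for weakly acyclic mappings, XR-certain answers can be computed from the stable models of a disjunctive logic program (DLP). Its proof has to overcome two obstacles.

The first is the interplay of invented values and equality. One would like to replace existential variables by Skolem terms and to add the usual axioms of equality, but the resulting rules can generate terms of unbounded depth. In~\cite{CHK}, the dependencies and the query are therefore rewritten by \emph{singularization}. The rewritten mapping is shown to have \emph{free universal solutions} of bounded rank, and their terms are then coded by \emph{skeletons}.

The second obstacle is that a repair minimizes the deleted source facts and nothing else, whereas a stable model minimizes all relations. In~\cite{CHK}, repairs are first described by \emph{parallel circumscription}. The description is then grounded and passed through a translation into stable models due to Janhunen and Oikarinen~\cite{JO}.

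\subsection{Summary of Contributions}

We prove the same theorem by removing each obstacle directly.

In Section~\ref{sec:dlp}, we treat mappings without existential quantifiers. A set $K\subseteq I$ is a source repair of $I$ exactly when
\[
K=\{\,t\in I : K\cup\{t\}\text{ has a solution}\,\}.
\]
The rule ``keep $t$ unless adding $t$ causes a failure'' has this equation as its stability condition. Thus neither circumscription nor disjunction is needed.

In Section~\ref{sec:reduction}, we reduce weakly acyclic mappings to that case. We leave the dependencies as they are, add the usual axioms of equality, and discard every inference that involves a term deeper than a fixed bound. To see that nothing is lost, we exhibit a solution \emph{inside} the set of derived facts. The same argument covers second-order tgds with nested terms and equalities, which is the most general setting of~\cite{CHK}.

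We keep from~\cite{CHK} the division into these two steps and the coding of bounded terms by skeletons. No result from the literature is used in the proofs. Section~\ref{sec:related} gives further credits and comparisons.

\section{Preliminaries}

The definitions below follow~\cite{CHK,FKMP}.

\subsection{Instances and Queries}

Let $\Const$ and $\Nulls$ be disjoint infinite sets. A \emph{schema} is a finite set of relation symbols, and arity $0$ is permitted. An \emph{instance} is a finite set of facts with arguments in $\Const\cup\Nulls$. Source instances contain only constants.

A \emph{conjunctive query} is a formula $\exists\mathbf y\,\phi(\mathbf x,\mathbf y)$, where $\phi$ is a non-empty conjunction of relational atoms in which all the variables occur. A \emph{UCQ} is a finite union of conjunctive queries. For a set $F$ of facts, $q\dn(F)$ is the set of tuples in $q(F)$ that consist of constants.

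\subsection{Schema Mappings and Certain Answers}

A \emph{tgd} has the form $\phi(\mathbf x)\to\exists\mathbf y\,\psi(\mathbf x,\mathbf y)$, and an \emph{egd} has the form $\phi(\mathbf x)\to x_i=x_j$. Here $\phi$ and $\psi$ are non-empty conjunctions of relational atoms, and the variables $\mathbf x$ all occur in $\phi$ and are universally quantified. A tgd is \emph{GAV} if $\mathbf y$ is empty and $\psi$ is a single atom. Constants may appear in dependencies and queries.

A \emph{schema mapping} $\M=(\bS,\bT,\sigst,\sigt)$ consists of disjoint source and target schemas, a finite set $\sigst$ of dependencies with bodies over $\bS$ and heads over $\bT$, and a finite set $\sigt$ of dependencies over $\bT$. A $\bT$-instance $J$ is a \emph{solution} for a source instance $I$ if $I\cup J$ satisfies $\sigst\cup\sigt$. We call $I$ \emph{consistent} if it has a solution, and in that case we put
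\[
\certain(q,I,\M)=\bigcap\{q(J): J\text{ is a solution for }I\}.
\]
This set contains only tuples of constants, because the nulls of a solution can be renamed.

A \emph{position} is a pair $(R,i)$ naming an argument place of a relation $R$. The \emph{dependency graph} of a set of tgds has the positions as nodes. Whenever a variable $x$ occurs in both the body and the head of a tgd, each position of $x$ in the body has a \emph{normal} edge to each position of $x$ in the head, and a \emph{special} edge to each position of an existential variable in the head. The set is \emph{weakly acyclic} if no cycle contains a special edge.

A mapping is in the class \GLAVclass{} if $\sigst$ consists of tgds, and $\sigt$ consists of egds and a weakly acyclic set of tgds. It is in \GAVclass{} if, moreover, all its tgds are GAV.

\subsection{Source Repairs and XR-Certain Answers}

A \emph{source repair} of $I$ is a maximal consistent subset of $I$. The \emph{XR-certain answers} of a target query $q$ are
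\[
\xrc(q,I,\M)=\bigcap\{\certain(q,K,\M): K\text{ is a source repair of }I\}.
\]
For all mappings in this paper, the empty instance is consistent, since every body contains a relational atom. Also, subsets of consistent instances are consistent, since source relations occur only in bodies.

\section{DLP-Rewritability}\label{sec:dlp}

A DLP is a finite set of rules $A_1\vee\dots\vee A_n\leftarrow B_1,\dots,B_k,\neg C_1,\dots,\neg C_l$ without function symbols, whose bodies may also contain inequalities. It is \emph{normal} if $n=1$ in every rule. The \emph{reduct} of a program with respect to a set $N$ of facts is formed as follows: ground the program over $\Const$, evaluate the inequalities, delete the rules in which some $C_i$ belongs to $N$, and delete the negated atoms from the remaining rules. The set $N$ is a \emph{stable model} if it is a minimal model of this reduct~\cite{GL}. For a normal program, this means that $N$ is the least model of the reduct.

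The following is the main theorem of~\cite{CHK}, with the additional information that the program is normal.

\begin{theorem}\label{thm:main}
Given a \GLAVclass{} schema mapping $\M$, one can construct a normal program $\Pi$ over an expansion of the source schema, and for each target UCQ $q$ a UCQ $\hat q$, such that for every source instance $I$,
\[
\xrc(q,I,\M)=\bigcap\{\hat q(N): N\text{ is a stable model of }\Pi\cup I\}.
\]
The stable models of $\Pi\cup I$ are in bijection with the source repairs of $I$.
\end{theorem}

It follows at once by applying the second of the next two theorems to the mapping produced by the first.

\begin{theorem}\label{thm:reduction}
Given a \GLAVclass{} schema mapping $\M$, one can construct a \GAVclass{} schema mapping $\Mh$ with the same source schema, and for each target UCQ $q$ a UCQ $\hat q$, such that every source instance $I$ has the same source repairs under $\M$ and $\Mh$, and $\xrc(q,I,\M)=\xrc(\hat q,I,\Mh)$.
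\end{theorem}

\begin{theorem}\label{thm:gav}
For \GAVclass{} schema mappings, Theorem~\ref{thm:main} holds with $\hat q=q$, and $\Pi$ can be constructed in polynomial time.
\end{theorem}

We postpone Theorem~\ref{thm:reduction} to Section~\ref{sec:reduction} and prove Theorem~\ref{thm:gav} now.

\begin{lemma}\label{lem:fix}
A set $K\subseteq I$ is a source repair of $I$ if and only if
\[
K=\{\,t\in I: K\cup\{t\}\text{ is consistent}\,\}.
\]
\end{lemma}

\begin{proof}
A source repair satisfies the equation, since it is consistent and maximal. Conversely, suppose that the equation holds. Then $K$ is consistent, because it is either empty or equal to $K\cup\{t\}$ for some $t\in K$. If $K\subseteq K'\subseteq I$ and $K'$ is consistent, then $K\cup\{t\}$ is consistent for every $t\in K'$, and hence $K'\subseteq K$.
\end{proof}

Let $\M$ be a \GAVclass{} mapping. Let $P$ be the program that consists of the tgds of $\M$, read as rules, and of a rule $\Fail\leftarrow\phi,\,x\neq y$ for each egd $\phi\to x=y$. Write $P(K)$ for the least model of $P\cup K$, which is finite.

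\begin{lemma}\label{lem:least}
A source instance $K$ is consistent if and only if $\Fail\notin P(K)$. In that case, $\certain(q,K,\M)=q(P(K))$ for every target UCQ $q$.
\end{lemma}

\begin{proof}
If $J$ is a solution, then $K\cup J$ is closed under the rules of $P$, so $P(K)\subseteq K\cup J$ and $\Fail\notin P(K)$. If $\Fail\notin P(K)$, then the target facts of $P(K)$ form a solution. This solution is contained in every other one, and UCQs are monotone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gav}]
The program $\Pi$ runs one copy of $P$ on the kept facts. For each source fact $t$, it also runs a copy on the kept facts together with $t$.

The first copy is $P$ with every source relation $R$ renamed to a new relation $R_\kept$. For the other copies, take each $S\in\bS$ in turn, and let $\mathbf u$ be a tuple of new variables whose length is the arity of $S$. Add to $\Pi$ the rules of $P$ with every relational atom $R(\mathbf v)$, including $\Fail$, replaced by $R^S(\mathbf v,\mathbf u)$, where $R^S$ is a new relation. Add also
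\begin{align}
R^S(\mathbf x,\mathbf u)&\leftarrow R_\kept(\mathbf x),\ S(\mathbf u) \qquad\text{for each }R\in\bS,\label{r:old}\\
S^S(\mathbf u,\mathbf u)&\leftarrow S(\mathbf u),\label{r:new}\\
S_\kept(\mathbf u)&\leftarrow S(\mathbf u),\ \neg\Fail^S(\mathbf u).\label{r:keep}
\end{align}
This completes $\Pi$, which is clearly constructible in polynomial time.

Fix $I$. For $K\subseteq I$, let $N_K$ be the least model of $I$, the facts $S_\kept(\mathbf a)$ with $S(\mathbf a)\in K$, and all rules of $\Pi$ other than~\eqref{r:keep}. The target facts of $N_K$ are those of $P(K)$. For each $S(\mathbf a)\in I$, rules \eqref{r:old} and~\eqref{r:new} give the input $K\cup\{S(\mathbf a)\}$ to the copy of $P$ with superscript $S$ and parameter $\mathbf a$. Copies with different parameters do not interact. So, by Lemma~\ref{lem:least},
\begin{equation}\label{eq:test}
\Fail^S(\mathbf a)\notin N_K\iff K\cup\{S(\mathbf a)\}\text{ is consistent}.
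\end{equation}

For any set $N$ of facts, put $\kappa(N)=\{S(\mathbf a)\in I:\Fail^S(\mathbf a)\notin N\}$. No rule of $\Pi$ derives source facts, and~\eqref{r:keep} is the only rule that derives kept facts or uses negation. Hence the least model of the reduct of $\Pi\cup I$ with respect to $N$ is $N_{\kappa(N)}$. The stable models are therefore exactly the sets $N_K$ with $K=\kappa(N_K)$. By~\eqref{eq:test} and Lemma~\ref{lem:fix}, this equation says that $K$ is a source repair of $I$.

Distinct repairs give distinct models, as $K$ can be read off the kept facts of $N_K$. Finally, for each repair $K$, Lemma~\ref{lem:least} gives $q(N_K)=q(P(K))=\certain(q,K,\M)$.
\end{proof}

\section{From \GLAVclass{} to \GAVclass{}}\label{sec:reduction}

We prove Theorem~\ref{thm:reduction} for the larger class of mappings considered in~\cite[Section~6]{CHK}.

\subsection{Second-order TGDs}

\emph{Terms} are built from variables and constants by means of function symbols, which may be nullary. Variables and constants have depth $0$. A \emph{compound} term $f(t_1,\dots,t_k)$ has depth $1+\max_i\depth(t_i)$, which is $1$ if $k=0$.

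A \emph{second-order tgd}~\cite{FKPT} is a finite conjunction of universally quantified implications $\phi\wedge\alpha\to\psi$, preceded by existential quantifiers over its function symbols. Here $\phi$ is a non-empty conjunction of relational atoms without function symbols that contains every variable of the implication, $\alpha$ is a possibly empty conjunction of equalities between terms, and $\psi$ is a conjunction of relational atoms over terms. In an \SOclass{} mapping, $\sigst$ consists of second-order tgds, and $\sigt$ consists of second-order tgds and egds.

After renaming function symbols apart and splitting heads, we may view such a mapping as a finite set of \emph{clauses}
\[
\phi\wedge\alpha\to H,
\]
where $H$ is a target atom or, in the case of an egd, an equality of variables. An instance $J$ is a solution for $I$ if $I\cup J$ satisfies all clauses under some interpretation of the function symbols as functions on $\Const\cup\Nulls$.

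The dependency graph is now defined on the positions of $\bS\cup\bT$, as follows. Suppose that a clause has a variable $x$ at position $p$ in $\phi$, and a term $t$ at position $p'$ in a relational head. There is a normal edge from $p$ to $p'$ if $t=x$, and a special edge if $t$ is compound and contains $x$. Weak acyclicity is defined as before. Source positions have no incoming edges, so they lie on no cycle.

\begin{theorem}\label{thm:so}
Theorem~\ref{thm:reduction}, and hence Theorem~\ref{thm:main}, holds for all weakly acyclic \SOclass{} schema mappings.
\end{theorem}

This includes Theorem~\ref{thm:reduction} itself. Indeed, in each tgd, replace every existential variable $y$ by $f_y(\mathbf z)$, where $f_y$ is a new function symbol and $\mathbf z$ lists the variables that occur in both the body and the head. This changes neither the solutions nor the edges between target positions.

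For the rest of the section, fix a weakly acyclic \SOclass{} mapping $\M$.

\subsection{Equality at Bounded Depth}

Let $m$ be the largest depth of a term in $\M$. Let $r(p)$ be the largest number of special edges on a path ending at position $p$; it is finite by weak acyclicity. Put
\[
\rho(p)=m\,(r(p)+1),\qquad D=m+\max_p\rho(p).
\]
Call a fact $R(s_1,\dots,s_n)$ over ground terms \emph{shallow} if $\depth(s_i)\le\rho(R,i)$ for all $i$. The next lemma is our only use of the dependency graph.

\begin{lemma}\label{lem:shallow}
Let $\phi\wedge\alpha\to H$ be a clause, and let $\theta$ be a ground substitution such that all facts in $\phi\theta$ are shallow. Then $\depth(t\theta)\le D$ for every term $t$ of the clause. If $H$ is a relational atom, then $H\theta$ is shallow.
\end{lemma}

\begin{proof}
Each variable $x$ occurs in $\phi$ at some position $p_x$, so $\depth(x\theta)\le\rho(p_x)$. This gives the first claim. Now let $t$ occur at position $p$ in $H$. If $t$ is a variable $x$, then the normal edge from $p_x$ to $p$ gives $\rho(p_x)\le\rho(p)$. Otherwise, each variable $x$ of $t$ has a special edge from $p_x$ to $p$, so $\depth(x\theta)\le\rho(p)-m$. Since $\depth(t)\le m\le\rho(p)$, it follows that $\depth(t\theta)\le\rho(p)$.
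\end{proof}

Let $\approx$ be a new binary relation symbol. Let $\Gamma$ consist of the clauses of $\M$, with $=$ replaced by $\approx$, and of the usual axioms of equality:
\begin{enumerate}
\item[(E1)] $S(\mathbf x)\to t\approx t$, for $S\in\bS$, where $t$ is a variable in $\mathbf x$, a constant of $\M$, or a nullary function symbol;
\item[(E2)] $x\approx y\to y\approx x$ \ and \ $x\approx y\wedge y\approx z\to x\approx z$;
\item[(E3)] $\bigwedge_i x_i\approx y_i\to f(\mathbf x)\approx f(\mathbf y)$, for each function symbol $f$ of positive arity;
\item[(E4)] $R(\mathbf x)\wedge\bigwedge_i x_i\approx y_i\to R(\mathbf y)$, for $R\in\bT$.
\end{enumerate}
Every rule of $\Gamma$ has a non-empty body that contains all its variables.

A ground instance of a rule is \emph{bounded} if all its terms have depth at most $D$. For a source instance $I$, let $L(I)$ be the least set of facts that contains $I$ and is closed under the bounded ground instances of $\Gamma$. The arguments of these facts lie in the finite set $U$ of ground terms of depth at most $D$ over the constants of $I$ and $\M$. A \emph{clash} is a fact $a\approx b$ in which $a$ and $b$ are distinct constants.

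\begin{proposition}\label{prop:bounded}
A source instance $I$ is consistent if and only if $L(I)$ contains no clash. In that case, $\certain(q,I,\M)=q\dn(L(I))$ for every target UCQ $q$.
\end{proposition}

\begin{proof}
Write $L=L(I)$. Suppose that $J$ is a solution, and fix a witnessing interpretation of the function symbols. With $\approx$ read as identity, $I\cup J$ satisfies $\Gamma$. Evaluating ground terms therefore sends every fact of $L$ to a true fact, and it fixes constants. Thus $L$ contains no clash, and $q\dn(L)\subseteq q(J)$.

It remains to show that, if $L$ contains no clash, then some subset $J$ of $L$ is a solution, where the compound terms in $U$ are regarded as distinct nulls. For then $\certain(q,I,\M)\subseteq q\dn(J)\subseteq q\dn(L)$.

If $I$ is empty, take $J=\emptyset$. Otherwise, $\approx$ is an equivalence relation on $U$ in $L$: reflexivity follows from (E1) and (E3) by induction on depth, and the rest is (E2). Choose a \emph{representative} of least depth in each class, and let $\pi(s)$ be the representative of the class of $s$. Then $\pi$ does not increase depth. Since there is no clash, $\pi$ fixes the constants in $U$. Define
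\[
J=\{\text{shallow $\bT$-facts of $L$ whose arguments are all representatives}\}.
\]
Let each function symbol $f$ send $\mathbf s$ to $\pi(f(\mathbf s))$ when $f(\mathbf s)\in U$, and define it arbitrarily elsewhere.

Consider a clause $\phi\wedge\alpha\to H$ and an assignment $\theta$ under which its body is true in $I\cup J$. All facts of $I\cup J$ are shallow and have representatives as arguments. So each $x\theta$ is a representative, and Lemma~\ref{lem:shallow} gives $t\theta\in U$ for every term $t$ of the clause. We claim that
\begin{equation}\label{eq:value}
\text{the value of $t$ under $\theta$ is $\pi(t\theta)$.}
\end{equation}
This is clear for variables, constants, and nullary function symbols. For $t=f(t_1,\dots,t_k)$, the value of $t_i$ is $s_i=\pi(t_i\theta)$ by induction. The term $f(\mathbf s)$ is no deeper than $t\theta$, so it lies in $U$, and $f(\mathbf s)\approx t\theta$ is in $L$ by (E3). Hence $t$ has the value $\pi(f(\mathbf s))=\pi(t\theta)$.

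By~\eqref{eq:value}, for each equality $t=t'$ in $\alpha$, the fact $t\theta\approx t'\theta$ is in $L$. Also $\phi\theta\subseteq L$. Thus $\theta$ gives a bounded ground instance of a rule of $\Gamma$ whose body lies in $L$, and so its head lies in $L$. There are two cases.
\begin{itemize}
\item If $H$ is $x=y$, then $x\theta$ and $y\theta$ are equivalent representatives, so they are equal.
\item If $H$ is $R(t_1,\dots,t_n)$, then $R(\pi(t_1\theta),\dots,\pi(t_n\theta))$ is in $L$ by (E4). This fact is shallow, because $H\theta$ is shallow by Lemma~\ref{lem:shallow} and $\pi$ does not increase depth. So it is in $J$.
\end{itemize}
In both cases $H$ is true under $\theta$, using~\eqref{eq:value}. Hence $J$ is a solution.
\end{proof}

\begin{example}
Take the clauses $S(x)\to A(x)$, \ $A(x)\to B(x,f(x))$, \ $B(x,y)\to x=y$, and let $I=\{S(a)\}$. Without the depth bound, $\Gamma$ derives $B(a,f(a))$, then $a\approx f(a)$, then $A(f(a))$, then $B(f(a),f(f(a)))$, and never stops. Here $D=3$. The four terms of $U$ form one class with representative $a$, and the proof selects $J=\{A(a),B(a,a)\}$.
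\end{example}

\subsection{Moving Function Symbols into Relation Names}

The \emph{skeleton} of a term results from writing $\bullet$ for each occurrence of a variable or constant. For an atom $A=R(t_1,\dots,t_n)$, let $A^\flat=R_{\sigma_1,\dots,\sigma_n}(\mathbf v)$. Here $\sigma_i$ is the skeleton of $t_i$, the symbol $R_{\sigma_1,\dots,\sigma_n}$ is a new relation, and $\mathbf v$ lists the replaced occurrences from left to right. For example,
\[
B(a,g(x,f(x)))^\flat=B_{\bullet,\,g(\bullet,f(\bullet))}(a,x,x).
\]
The map $\flat$ is injective and commutes with substituting constants for variables. We apply it atom by atom to rules, queries, and sets of facts.

An \emph{expansion} of a rule is obtained by substituting constant-free terms for its variables so that all resulting terms have depth at most $D$. An expansion of a conjunctive query is obtained in the same way from its quantified variables, using terms over new, existentially quantified variables. Up to renaming variables, a rule or query has finitely many expansions, and they can be listed effectively.

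The target schema of $\Mh$ consists of the relations $R_{\sigma_1,\dots,\sigma_n}$ with $R\in\bS\cup\bT\cup\{\approx\}$ and skeletons $\sigma_i$ of depth at most $D$. Its dependencies are
\begin{itemize}
\item the source-to-target tgd $S(\mathbf x)\to S(\mathbf x)^\flat$, for each $S\in\bS$;
\item the target tgd $\gamma^\flat$, for each expansion $\gamma$ of a rule of $\Gamma$;
\item the target egd $(x\approx y)^\flat\to x=y$.
\end{itemize}
This is a \GAVclass{} mapping. For a UCQ $q$, let $\hat q$ be the union of the queries $e^\flat$, where $e$ ranges over the expansions of the disjuncts of $q$.

\subsection{Proof of Theorem~\ref{thm:so}}

Every ground substitution factors into a constant-free substitution followed by a substitution of constants: replace each constant in its terms by a variable, and then put the constants back. Hence the bounded ground instances of a rule are exactly the results of substituting constants for the variables of its expansions.

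It follows that $\flat$ maps the bounded ground instances of $\Gamma$ onto the ground instances of the target tgds of $\Mh$. Since $\flat$ is injective, the target facts that the tgds of $\Mh$ derive from a source instance $K$ are exactly $L(K)^\flat$. The same factorization, applied to the quantified variables of $q$, gives $\hat q(L(K)^\flat)=q\dn(L(K))$.

The egd of $\Mh$ holds in $L(K)^\flat$ exactly when $L(K)$ contains no clash. By Lemma~\ref{lem:least} and Proposition~\ref{prop:bounded}, the mappings $\Mh$ and $\M$ therefore have the same consistent source instances $K$, and for each of these,
\[
\certain(\hat q,K,\Mh)=\hat q(L(K)^\flat)=q\dn(L(K))=\certain(q,K,\M).
\]
So every source instance has the same source repairs under the two mappings, and the XR-certain answers agree. This proves Theorem~\ref{thm:so}, and with it Theorems~\ref{thm:reduction} and~\ref{thm:main}.\qed

\subsection{Related Work}\label{sec:related}

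The closest work is~\cite{CHK}, where the rewriting theorem, the reduction to GAV mappings, and the second-order generalization all originate. The skeleton coding used there and here takes its name from Arenas, Fagin, and Nash~\cite{AFN}. Similar ways of removing Skolem terms appear in the work of Duschka and Genesereth~\cite{DG}, Kr\"otzsch and Rudolph~\cite{KR}, and Marnette~\cite{Mar12}, who obtains Datalog rewritings from a bounded-depth property. Lemma~\ref{lem:shallow} is a form of the rank argument of Fagin et al.~\cite{FKMP}.

Singularization is due to Marnette~\cite{Mar09}. Tsamoura and Motik~\cite{TM} showed that its second-order version in~\cite{CHK} is incomplete, because it lacks axiom (E3). They also point out that adding (E3) outright prevents termination, and they develop a singularization with a restricted form of this axiom. In our proof (E3) needs no special treatment, since the depth bound applies to all rules alike. Representatives of least depth are used by Carral and Urbani~\cite{CU}, who show that termination of the chase with the equality axioms implies termination with true equality. Proposition~\ref{prop:bounded} applies such representatives to a truncated closure, and so covers cases in which the chase with the axioms does not terminate.

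Testing maximality one fact at a time is the idea behind the repair-checking algorithm of~\cite{CHK}. Lemma~\ref{lem:fix} recasts that test in the manner of Reiter's normal defaults~\cite{Reiter}, with one default ``assume $t$ if it is consistent to do so'' for each fact $t$. A further disjunctive encoding for GAV mappings appears in~\cite{CHK2}. Baget et al.~\cite{Baget} compute repairs under existential rules by answer set programs with existential variables, and we claim no novelty for testing maximality in separate copies of the rules.

Finally, the existence of a normal program for each fixed query could be deduced from the coNP upper bound in~\cite{CHK} and Schlipf's theorem that cautious stable-model reasoning captures coNP~\cite{Schlipf}. That route depends on the polynomial chase and on a logical simulation of machine computations. As it stands, it gives neither the reduction to GAV mappings nor a single program whose stable models are the repairs.

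\section{Concluding Remarks}

For weakly acyclic schema mappings with egds, first-order or second-order, the passage from exchange-repairs to stable models needs only a depth bound on the equality axioms and a fixed-point description of repairs. We have not tried to make the construction small. As in~\cite{CHK}, the number of skeletons can be doubly exponential in the size of the mapping. For GAV mappings, our program has polynomial size, whereas the intermediate circumscriptive program of~\cite{CHK} has linear size. How the two perform in a solver is a question for experiment.

\end{document}
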